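# A Short Proof for the Nearest Graph Laplacian in Frobenius Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Sato and Suzuki that describes the directed graph Laplacian closest to a given matrix in the Frobenius norm. In each row, one subtracts the smallest of a list of running means and replaces the positive off-diagonal entries by zero. The proof consists of one comparison of partial sums and one completion of the square. The same two steps justify both the sorting algorithm and the active set algorithm, with their original complexity bounds, and they also cover self-loops. No result from optimization theory is assumed.

**Key words.** Directed Graph, Graph Laplacian, Matrix Nearness Problem, Active Set Method

**AMS subject classifications.** 05C50, 05C20, 90C20

## 1. Introduction

### 1.1. Background

The Laplacian $L$ of a weighted directed graph governs the consensus dynamics $\dot x(t)=-Lx(t)$. A matrix $A$ produced by system identification or model reduction usually violates the sign and row-sum conditions of a Laplacian. Restoring them on a known graph leads to the problem

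$$
\min_{L}\ \|A-L\|_{\mathrm F}^2\quad\text{subject to}\quad L\in\mathcal L(V,E), \tag{1.1}
$$

where $\mathcal L(V,E)$ is the set of Laplacians with node set $V$ and edge set $E$.

Sato and Suzuki [11] solved (1.1) exactly. Their main theorem gives each row of the solution explicitly, and shows that a row with $d$ neighbors can be computed by sorting in $O(d\log d)$ time [11, Lemma 3.10 and Theorem 3.11]. They also proved that an active set algorithm reaches this row within $d$ updates [11, Theorems 3.4 and 3.5], and they determined the weights of self-loops [11, Theorems 4.1 and 4.3]. Each of the three results has its own argument there.

### 1.2. Objective and Related Works

Our objective is to derive all three results from a single elementary lemma.

Several neighboring problems have been studied. In [10], the distance is the entrywise 1-norm, and in [8], the graph is undirected with prescribed components. For the complete loop-less graph, (1.1) is, up to sign, the nearest Markov generator problem, for which Kreinin and Sidelnikova [6] gave an algorithm in 2001. We know that paper only through later accounts such as [2], and therefore do not compare proofs with it.

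The closest techniques come from projection onto the simplex. In that setting, shifting, clipping, and sorting go back to [4], and the counterpart of the active set algorithm is due to Michelot [7]. Condat [1] exploits the fact that every trial shift is a one-sided bound on the optimal shift, which is thus an extremum of the trial shifts. Elementary proofs of the sorting rule are given in [12, 13]. Evaluating the clipped sum at the data points is the idea of breakpoint search [5], and our completion of the square is an instance of Lagrangian sufficiency [3]. A minimum of means also appears in the classical formula for isotonic regression under the simple tree order [9], which coincides with the residual of our solution.

We claim none of these devices as new, and we use none of the cited results in our proofs. What we offer is a shorter route to the theorems of [11].

### 1.3. Contribution

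- We prove the main theorem of [11] by defining the optimal shift in advance as a minimum. Lemma 3.1 then gives feasibility and the stopping rule together, and one identity gives optimality and uniqueness.
- We show that the active set algorithm stops by the same rule as the sorting algorithm. Its analysis therefore needs no second optimality argument.
- We treat a self-loop by replacing the shift $\theta$ with $\min\{\theta,0\}$ in the same proof.

### 1.4. Outline

Section 2 fixes the notation and separates the rows. Section 3 proves the main theorem, applies it to the two algorithms, and compares the proof with earlier ones. Section 4 deals with self-loops, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Matrices and Vectors

We write $[k]:=\{1,\dots,k\}$, with $[0]=\emptyset$. The symbol $\mathbf 1$ stands for an all-ones vector, $\|\cdot\|$ for the Euclidean norm, and $b_F$ for the restriction of a vector $b$ to an index set $F$. Inequalities between vectors are entrywise, and $\operatorname{sgn}$ takes values in $\{-1,0,1\}$. The $d\times d$ matrix $Q_d:=2\mathrm I_d+2\mathbf 1\mathbf 1^\top$ is positive definite, because $x^\top Q_dx=2\|x\|^2+2(\mathbf 1^\top x)^2$.

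For vectors $a,l$ and $t\in\mathbb R$, expanding the squares gives

$$
\|a-l\|^2=\|(a-t\mathbf 1)-l\|^2-2t\,\mathbf 1^\top l+c, \tag{2.1}
$$

where $c=\|a\|^2-\|a-t\mathbf 1\|^2$ does not depend on $l$.

### 2.2. Graphs

Let $V=[n]$, $E\subseteq V\times V$, $\mathcal N(i):=\{j\ne i\mid (i,j)\in E\}$, and $d_i:=|\mathcal N(i)|$. A matrix $L\in\mathbb R^{n\times n}$ belongs to $\mathcal L(V,E)$ if every row $i$ has the following properties.

- $L_{ij}\le0$ for $j\in\mathcal N(i)$, and $L_{ij}=0$ for all other $j\neq i$.
- The row sum is zero if $(i,i)\notin E$. If $(i,i)\in E$, the row sum is nonnegative, and it is the weight of the self-loop.

The condition $L_{ii}\geq0$, which is also listed in [11], follows from these two.

The objective of (1.1) is a sum over the rows, and no constraint links different rows. We may therefore fix a row $i$ and put $d:=d_i\ge0$. Let $a_0:=A_{ii}$, and list the entries $A_{ij}$ with $j\in\mathcal N(i)$ as

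$$
a_1\le a_2\le\dots\le a_d. \tag{2.2}
$$

The diagonal entry $a_0$ takes no part in the sorting. Let $a:=(a_0,\dots,a_d)$, and let $l=(l_0,\dots,l_d)$ be the corresponding entries of $L$. The remaining entries of the row only add a constant to the objective.

## 3. Loop-Less Graph Laplacians

This section concerns a row without a self-loop. The proof is in Section 3.2. Sections 3.3 and 3.4 read off the statements of [11] in their original form.

### 3.1. Problem Formulation

By Section 2.2, we have to solve the following problem.

> **Problem 1.** Given $a\in\mathbb R^{d+1}$ satisfying (2.2),
> $$\min_{l\in\mathbb R^{d+1}}\ \|a-l\|^2\quad\text{subject to}\quad l_1,\dots,l_d\le0,\quad \mathbf 1^\top l=0 .$$

### 3.2. Proposed Proof

Define the running means and their minimum by

$$
m_k:=\frac{a_0+a_1+\dots+a_k}{k+1}\quad(k=0,\dots,d),\qquad \theta:=\min_{0\le k\le d}m_k .
$$

For $t\in\mathbb R$, define the shifted and clipped row and its sum by

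$$
p(t):=\bigl(a_0-t,\ \min\{a_1-t,0\},\ \dots,\ \min\{a_d-t,0\}\bigr),\qquad s(t):=\mathbf 1^\top p(t).
$$

Comparing entry by entry, $p(t)$ is the unique point nearest to $a-t\mathbf 1$ among all $l$ with $l_1,\dots,l_d\le0$.

**Lemma 3.1.** *For every $t\in\mathbb R$,*

$$
s(t)=\min_{0\le k\le d}\,(k+1)(m_k-t), \tag{3.1}
$$

*and the minimum is attained at every $k$ with $a_1,\dots,a_k\le t\le a_{k+1},\dots,a_d$. In particular, $\operatorname{sgn}s(t)=\operatorname{sgn}(\theta-t)$.*

*Proof.* We have $(k+1)(m_k-t)=(a_0-t)+\sum_{j=1}^k(a_j-t)$. The last sum is smallest when it includes all the negative terms $a_j-t$ and no positive one, which is possible by (2.2). The total is then $s(t)$. Finally, deleting the positive factors $k+1$ does not change the sign of the minimum in (3.1). $\square$

**Theorem 3.2.** *The unique solution of Problem 1 is $p(\theta)$. Moreover, if $k_0$ is the number of $j\in[d]$ with $a_j\le\theta$, then $\theta=m_{k_0}$ and*

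$$
a_k\le m_k\iff k\le k_0\qquad(k\in[d]). \tag{3.2}
$$

*Proof.* Lemma 3.1 gives $s(\theta)=0$, so $p(\theta)$ is feasible. By (2.1), the objective equals $\|(a-\theta\mathbf 1)-l\|^2+c$ on the feasible set. Hence $p(\theta)$ is its unique minimizer.

The lemma also gives $(k_0+1)(m_{k_0}-\theta)=s(\theta)=0$, and it shows that $(k+1)(m_k-a_k)=s(a_k)$ has the sign of $\theta-a_k$. These are the two remaining claims. $\square$

For example, $a=(2,-5,-3,2)$ has running means $2,-\tfrac32,-2,-1$. Thus $\theta=-2$, and the nearest Laplacian row is $(4,-3,-1,0)$.

### 3.3. Sorting Algorithm

In [11], the diagonal entry is eliminated, and the results are stated for the following problem.

> **Problem 2.** Given $b\in\mathbb R^d$,
> $$\min_{x\in\mathbb R^d}\ \tfrac12x^\top Q_dx+b^\top x\quad\text{subject to}\quad x\le\mathbf 0 .$$

This is Problem 1 in the variables $l=(-\mathbf 1^\top x,\,x)$ and $b_j=2(a_0-a_j)$. Every $b$ arises in this way (take $a_0=0$), and (2.2) becomes $b_1\ge\dots\ge b_d$. With $S_k:=b_1+\dots+b_k$ and $S_0:=0$, substitution gives

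$$
\tfrac12x^\top Q_dx+b^\top x=\|a-l\|^2-\|a\|^2, \tag{3.3}
$$

$$
(Q_dx+b)_j=2(a_0-l_0)-2(a_j-l_j), \tag{3.4}
$$

$$
\frac{S_k}{k+1}-b_j=2(a_j-m_k). \tag{3.5}
$$

In this notation, Theorem 3.2 becomes the main theorem of [11].

**Theorem 3.3** ([11, Lemma 3.10 and Theorem 3.11]). *Let $b_1\ge\dots\ge b_d$. The test $b_k\ge S_k/(k+1)$ holds for $1\le k\le k_0$ and fails for $k_0<k\le d$. The unique solution of Problem 2 is the vector $x^*$ given by*

$$
(x_j^*,\lambda_j^*):=
\begin{cases}
\left(\tfrac12\bigl(\tfrac{S_{k_0}}{k_0+1}-b_j\bigr),\ 0\right)&(j\le k_0),\\[4pt]
\left(0,\ \tfrac{S_{k_0}}{k_0+1}-b_j\right)&(j>k_0).
\end{cases}
$$

*The pair $(x^*,\lambda^*)$ is the only solution of the Karush–Kuhn–Tucker (KKT) conditions*

$$
Q_dx+b+\lambda=\mathbf 0,\qquad x\le\mathbf 0,\qquad\lambda\ge\mathbf 0,\qquad x^\top\lambda=0 .
$$

*Proof.* By (3.5), the first claim is (3.2). By (3.5) and $m_{k_0}=\theta$,

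$$
x_j^*=\min\{a_j-\theta,0\},\qquad\lambda_j^*=2\max\{a_j-\theta,0\}.
$$

Thus $x^*$ corresponds to $l=p(\theta)$, and it is the unique solution by (3.3). The first KKT condition is (3.4) at $l=p(\theta)$, and the other three are visible in the last display. Any KKT pair $(x,\lambda)$ satisfies $(x-x^*)^\top Q_d(x-x^*)=x^\top\lambda^*+x^{*\top}\lambda\le0$, so it equals $(x^*,\lambda^*)$. $\square$

Both algorithms of [11] use the vectors $-Q_{|F|}^{-1}b_F$. For $F=[k]$, they are given by

$$
\bigl(-Q_k^{-1}b_{[k]}\bigr)_j=a_j-m_k\qquad(j\in[k]). \tag{3.6}
$$

Indeed, $l=(a_0-m_k,\dots,a_k-m_k)$ has sum zero, and it makes the right-hand side of (3.4), with $k$ in place of $d$, vanish.

The sorting algorithm [11, Algorithm 2] sorts $b$, collects in $F$ the indices that precede the first failure of the test, and returns $-Q_{|F|}^{-1}b_F$ padded with zeros.

**Corollary 3.4.** *The sorting algorithm returns $x^*$ in $O(d\log d)$ time.*

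*Proof.* Theorem 3.3 gives $F=[k_0]$, so the output is $x^*$ by (3.6). The work after sorting is linear in $d$. $\square$

### 3.4. Active Set Algorithm

The active set algorithm [11, Algorithm 1] starts from $F=[d]$ and proceeds as follows.

**Step 1.** Compute $y:=-Q_{|F|}^{-1}b_F$.

**Step 2.** If $y$ has no positive entry, return $y$ padded with zeros.

**Step 3.** Delete from $F$ every $j$ with $y_j>0$, and go to Step 1.

**Theorem 3.5** ([11, Theorems 3.4 and 3.5]). *If $(-Q_d^{-1}b)_j>0$, then $x_j^*=0$. The active set algorithm returns $x^*$ after at most $d$ updates of $F$, in $O(d^2)$ time.*

*Proof.* The algorithm does not depend on the labeling of the indices, so we may assume (2.2) in the analysis. If $F=[k]$, then by (3.6) the deleted indices are those with $a_j>m_k$. They form a final segment of $[k]$, and they exceed $k_0$ because $m_k\ge\theta$. The case $k=d$ is the first claim.

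It also follows that $F$ is always of the form $[k]$ with $k\ge k_0$. If $k>k_0$, the index $k$ is deleted, by (3.2). Hence the algorithm stops at $F=[k_0]$ after at most $d-k_0$ updates, and it returns $x^*$. Each pass computes and subtracts one mean, which takes $O(d)$ time. $\square$

### 3.5. Comparison

Table 1 lists the arguments that Lemma 3.1 and (2.1) replace.

**Table 1.** Ingredients of the two proofs.

| Result | Proof in [11] | Proof here |
|---|---|---|
| Optimality of the formula | Elimination of the diagonal, the KKT theorem, and separate sign checks for $x^*$ and $\lambda^*$ | $s(\theta)=0$ and (2.1) |
| Stopping index | An existence argument and an induction on averages | Lemma 3.1 at $t=a_k$ |
| Active set algorithm | The Sherman–Morrison formula, a projection lemma, a two-case perturbation argument, and reduction to smaller problems | $m_k\ge\theta$ and (3.2) |
| Self-loops | Three further perturbation arguments | The same proof at $t=\min\{\theta,0\}$ |

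One could also adapt the elementary proofs for the simplex, but they involve more steps. Wang and Carreira-Perpiñán [13] invoke the KKT theorem, express the shift through the unknown support, and identify that support in three cases. Tuenter [12] avoids the KKT theorem by means of an exchange lemma, a perturbation lemma, and two recursions. Neither proof treats the active set algorithm or an inequality constraint on the sum.

The usual Lagrangian argument obtains a zero of $s$ from continuity and monotonicity, and must then locate it. Formula (3.1) makes the existence step unnecessary, since it displays the zero and the sign of $s$ on either side. In addition, the bound $m_k\geq\theta$, on which the active set algorithm rests, holds by definition.

## 4. Loopy Graph Laplacians

We now consider a row with a self-loop, keeping $\theta$, $p$, and $s$ as in Section 3.2.

### 4.1. Problem Formulation

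Only the condition on the row sum changes.

> **Problem 3.** Given $a\in\mathbb R^{d+1}$ satisfying (2.2),
> $$\min_{l\in\mathbb R^{d+1}}\ \|a-l\|^2\quad\text{subject to}\quad l_1,\dots,l_d\le0,\quad \mathbf 1^\top l\ge0 .$$

### 4.2. Weights of Self-Loops

**Theorem 4.1.** *The unique solution of Problem 3 is $l^*=p(\tau)$, where $\tau:=\min\{\theta,0\}$.*

*Proof.* Lemma 3.1 gives $s(\tau)\ge0$ and $\tau s(\tau)=0$. Thus $p(\tau)$ is feasible. In (2.1) with $t=\tau$, it is the unique feasible minimizer of the first term. The second term is nonnegative on the feasible set and vanishes at $p(\tau)$. $\square$

The criterion of [11] is phrased in terms of the vector

$$
a':=\bigl(\max\{a_0,0\},\ \min\{a_1,0\},\ \dots,\ \min\{a_d,0\}\bigr).
$$

**Corollary 4.2** ([11, Theorems 4.1 and 4.3, Corollary 4.4]). *If $\mathbf 1^\top a'<0$, then $l^*$ is the solution of Problem 1. Otherwise, $l^*=a'$. Hence the self-loop has weight $\max\{\mathbf 1^\top a',0\}$.*

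*Proof.* In the first case, $s(0)\le\mathbf 1^\top a'<0$, so $\theta<0$ and $\tau=\theta$. The second case is argued as in [11]: the vector $a'$ is feasible, and it is nearest to $a$ in the larger set $\{l\mid l_0\ge0,\ l_1,\dots,l_d\le0\}$. $\square$

This test takes $O(d)$ time. Summing over the rows, the two algorithms solve (1.1) on any directed graph in $O(\sum_i d_i\log d_i)$ and $O(\sum_i d_i^2)$ time, respectively. As in [11], these counts leave out the prescribed zeros of $L$ and a constant overhead per row.

**Remark 4.3.** The proof in [11] passes through [11, Lemma 4.2], which asserts that $\mathbf 1^\top a'<0$ implies $l_0^*>a_0'$. The strict inequality can fail when $a_0<0$. For $a=(-5,-1)$, we have $a'=(0,-1)$, $\theta=-5$, and $l^*=(0,0)$. Our argument does not use that lemma, and Corollary 4.2 shows that the theorem drawn from it is correct as stated.

## 5. Concluding Remarks

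Each row of the nearest directed Laplacian is obtained by one shift followed by clipping. The shift is the smallest running mean, capped at zero when the node has a self-loop. Formulas (2.1) and (3.1) prove this, and they also account for both algorithms of [11]. The sorting algorithm approaches the index $k_0$ from below, the active set algorithm approaches it from above, and (3.2) tells each of them when to stop.

The argument depends on the independence of the rows. It therefore does not address the undirected problem raised in [11], where the constraint $L=L^\top$ couples them.
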